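# Neyman Pearson Classification with Partially Missing Data: The Exact Cost of Type I Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman-Pearson (NP) classification maximises power subject to a Type I error bound that holds with high probability for every distribution. We study it when individual features are missing not at random in both classes, the features are dependent, and there may be no complete observation. For log density ratios made up of many small additive terms, we construct a classifier with excess Type II error at most $(\pi^2/3+o(1))F\sigma^2/\log n$. Here $F$ is the class 1 density of the log ratio at the oracle threshold and $\sigma^2$ measures the missingness. We prove that this rate and constant are locally minimax optimal, even when the density ratio is known. The optimal classifier is not monotone in the density ratio. The best constant for monotone classifiers is $\pi^2/2$, and thresholding the ratio loses at least order $1/\sqrt{\log n}$. Finally, for general ratios and class 0 laws comparable to a product measure, we show that the oracle classifier can be calibrated from a dimension-free number of samples if and only if it is noise stable.

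## 1 INTRODUCTION

NP classification is designed for problems, such as diagnosis, in which one kind of error must be kept below a prescribed level. The usual method estimates the density ratio and then chooses a threshold using data from the error controlled class (Tong, 2013). With a suitable threshold, the Type I error guarantee holds even if the model for the ratio is wrong (Tong et al., 2018).

Givens, Liu and Reeve (2023) extended both steps to missing not at random (MNAR) data. When an observation is either complete or entirely lost, they showed that the only cost is a smaller effective sample size. When individual features are lost, their ratio estimator needs a naive Bayes assumption, and their experiments keep the error controlled class complete. They left open the treatment of dependent features and of NP classification with partial missingness in both classes.

There has been progress on the estimation step. Goel et al. (2019) observed that exponential losses have unbiased estimates under independent erasures. Ray Choudhury et al. (2026) obtained parametric rates for logistic regression with covariates missing completely at random and an unknown covariate law. In the other direction, Kou et al. (2027) showed that learning an unknown halfspace with a small margin from erased data takes superpolynomially many samples. These works do not address Type I error control. Conformal methods for missing values (Zaffran et al., 2023) concern incomplete test points, whereas our classifier is applied to complete ones.

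We show that partial missingness makes the calibration step hard in its own right, and we determine its cost. The paper has three main results.

- We give an NP procedure that controls Type I error in finite samples under any dependence and in any dimension. For additive log ratios its excess Type II error is at most $(\pi^2/3+o(1))F\sigma^2/\log n$ (Lemma 3 and Theorem 4).
- We prove a matching lower bound in vanishing neighbourhoods of naive Bayes models. It also shows that monotone classifiers lose a factor of exactly $3/2$, and that thresholding has the wrong rate (Theorem 5).
- For general ratios, we characterise dimension-free calibration by noise stability in the sense of Benjamini et al. (1999) (Theorem 7 and Corollary 8).

Several of our tools come from elsewhere. Band-limited kernels and high-frequency perturbations are standard in deconvolution, where they also give logarithmic rates (Fan, 1991). Related inverse problems for erasures arise in population recovery (Polyanskiy et al., 2017). Our two extremal functions are due to Vaaler (1985) and Bohman (1960). Theorem 7 uses the link between $L^1$ polynomial approximation and noise sensitivity found in Diakonikolas et al. (2021). Its upper bound is in the spirit of testable learning (Gollakota et al., 2023).

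## 2 MISSING DATA & NP CLASSIFICATION

### 2.1 Motivation

If each of $d$ features is observed with probability $q$, a sample of size $n$ contains about $nq^d$ complete cases. For $d=o(\log n)$ this is $n^{1-o(1)}$, and weighting the complete cases is adequate. Our interest is in $d\gg\log n$. The Type I error of a classifier must then be certified from points at which it cannot be evaluated.

### 2.2 Missing Data Framework

For $\omega\in\{0,1\}$, let $Z^\omega\sim P_\omega$ take values in $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$. Given $Z^\omega=z$, the indicators $R_1,\dots,R_d\in\{0,1\}$ are independent with $\mathbb P(R_j=0)=\varphi_j^\omega(z_j)$. We observe $X$, where $X_j=Z_j$ if $R_j=1$ and $X_j=\varnothing$ otherwise. The functions $\varphi_j^\omega$ are known and bounded by $1-q_{\min}$, where $q_{\min}>0$ is fixed. This is the partial missingness model of Givens et al. (2023) without their independence assumption on $Z$.

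We have a calibration sample of $n$ IID copies of $X^0$. We also have an independent training sample of $n$ copies of $X^0$ and $n_1$ copies of $X^1$.

### 2.3 Notations

We write $Ph=\int h\,dP$ and $L=\log n$, and let $\|\cdot\|_{\rm TV}$ denote the total variation norm. For class 0 we put $q_j=1-\varphi_j^0$ and $v_j=\varphi_j^0/q_j$. An *additive score* is a function $S(z)=s_0+\sum_{j=1}^ds_j(z_j)$ with bounded terms. We associate with it
$$b=\max_{j\ge1}\|s_j\|_\infty,\qquad \Sigma(z)=\sum_{j=1}^dv_j(z_j)s_j(z_j)^2 .$$
Thus $\Sigma(z)$ is the conditional variance of the inverse probability weighted estimate of $S(z)$. In asymptotic statements $n\to\infty$, and the dimension, distributions and missingness functions may all depend on $n$.

### 2.4 NP Classification

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/4]$. A classifier $\phi:\mathcal Z\to[0,1]$ gives the probability of predicting class 1. A procedure $\hat\phi$ is **valid** if
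$$\mathbb P(P_0\hat\phi>\alpha)\le\delta\quad\text{for every pair }(P_0,P_1).$$
The excess Type II error of $\phi$ is $\mathcal E(\phi)=\sup\{P_1\phi':P_0\phi'\le\alpha\}-P_1\phi$. If $r^*=dP_1/dP_0$, the NP lemma gives, for every $\kappa\ge0$,
$$\mathcal E(\phi)\le P_0\big[(r^*-\kappa)(\mathbb 1\{r^*>\kappa\}-\phi)\big]+\kappa(\alpha-P_0\phi).\tag{1}$$
Equality holds at the oracle threshold, where $P_0(r^*>\kappa)\le\alpha\le P_0(r^*\ge\kappa)$. The integrand in (1) is non-negative.

## 3 PROPOSED METHODS

We start by applying the product weights of Goel et al. (2019) at imaginary arguments. For an additive score $S$ and $u\in\mathbb R$, define the observable quantity
$$e_u(X)=e^{ius_0}\prod_{j=1}^d\Big\{1+\frac{R_j}{q_j(Z_j)}\big(e^{ius_j(Z_j)}-1\big)\Big\}.$$

**Lemma 1.** *In class 0, $\mathbb E[e_u\mid Z]=e^{iuS(Z)}$ and $\mathbb E[|e_u|^2\mid Z]\le e^{u^2\Sigma(Z)}$.*

*Proof.* Given $Z$, the factors are independent. The $j$th has mean $e^{ius_j}$ and variance $v_j|e^{ius_j}-1|^2\le u^2v_js_j^2$. ∎

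Frequencies up to about $\sqrt{L/\Sigma}$ can therefore be estimated. We build the classifier from these frequencies alone.

### 3.1 NP Classification with Partially Missing Data

Consider the profile
$$V(x)=\frac12+\frac1\pi\int_0^1w(u)\frac{\sin ux}{u}\,du$$
with one of the two windows
$$w_*(u)=\pi u(1-u)\cot\pi u+u,\qquad w_\uparrow(u)=(1-u)\cos\pi u+\pi^{-1}\sin\pi u .$$
The resulting functions $V_*$ and $V_\uparrow$ are those of Vaaler and Bohman respectively. For $t\ge0$ and $c\in\mathbb R$, put
$$\phi_{t,c}=V\big(t(S-c)\big),\qquad U_{t,c}(X)=\frac12+\frac1\pi\int_0^1w(u)\,\mathrm{Im}\big(e^{-iutc}e_{ut}(X)\big)\frac{du}u .$$

**Lemma 2.** *Both profiles take values in $[0,1]$ and satisfy $|V(x)-\mathbb 1_{x>0}|+|V'(x)|\le C(1+|x|)^{-3}$. The profile $V_\uparrow$ is increasing and $V_*$ is not. With $\gamma(V)=\int|x|\,|\mathbb 1_{x>0}-V(x)|\,dx$,*
$$\gamma(V_*)=\pi^2/3,\qquad\gamma(V_\uparrow)=\pi^2/2 .$$
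*Moreover, $\mathbb E[U_{t,c}\mid Z]=\phi_{t,c}(Z)$ and $\mathbb E[U_{t,c}^2\mid Z]\le2e^{t^2\Sigma(Z)}$.*

The proof is in Appendix A.1. Let $\mathcal G=\{m/n:m\in\mathbb Z,\ |m|\le n^2\}$ and
$$N=1+n/L^4,\qquad k=\lceil8\log(3|\mathcal G|^2/\delta)\rceil,\qquad\Delta=4\sqrt{Nk/n}+k/n .$$

**Algorithm 1.** The inputs are an additive score, obtained from the training sample, and the calibration sample $X_1,\dots,X_n$.

1. Compute $Y_i=\sum_jR_{ij}\,(v_js_j^2/q_j)(Z_{ij})$ and $\hat\sigma=\max_i\sqrt{Y_i}+(b/q_{\min})\sqrt{2\log(3n/\delta)}$.
2. Set $\hat t=\max\{t\in\mathcal G:\exp(t^2\hat\sigma^2)\le N\}$.
3. Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. For $c\in\mathcal G$, let $\hat\alpha_c$ be the median of the block means of $U_{\hat t,c}(X_i)$.
4. Set $\hat c=\min\{c\in\mathcal G:\hat\alpha_c\le\alpha-\Delta\}$ and return $\hat\phi=\phi_{\hat t,\hat c}$. Return $\hat\phi\equiv0$ if there is no such $c$ or if $k>n$.

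The algorithm needs polynomially many arithmetic operations and one-dimensional integrals.

**Lemma 3.** *Algorithm 1 is valid for every additive score. More precisely, if $k\le n$, then for every $P_0$, with probability at least $1-\delta$,*
$$\max_{c\in\mathcal G}|\hat\alpha_c-P_0\phi_{\hat t,c}|\le\Delta.\tag{2}$$

*Proof.* Condition on the training sample. If $Y$ is a sum of independent variables in $[0,B]$, the Bernstein and Chernoff inequalities give, for either sign,
$$\mathbb P\big(\pm(\sqrt Y-\sqrt{\mathbb EY})>\sqrt{2Bx}\big)\le e^{-x}.\tag{3}$$
Let $\mathcal A_t=\{z:e^{t^2\Sigma(z)}\le N\}$. Each of the following statements fails with probability at most $\delta/3$.

- For all $i$, $\Sigma(Z_i)\le\hat\sigma^2$. This is (3), conditionally on $Z_i$, with $B=b^2/q_{\min}^2$.
- For every $t\in\mathcal G$ with $P_0(\mathcal A_t^c)>k/n$, some $Z_i$ lies outside $\mathcal A_t$. The failure probability is at most $|\mathcal G|e^{-k}$.
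- For all $t,c\in\mathcal G$ with $t\geq 0$, the median of the block means of $U_{t,c}(X_i)\mathbb 1_{\mathcal A_t}(Z_i)$ is within $4\sqrt{Nk/n}$ of $P_0(\phi_{t,c}\mathbb 1_{\mathcal A_t})$. These variables have variance at most $2N$ by Lemma 2. Hence each block fails with probability at most $1/4$, and each median with probability at most $e^{-k/8}$.

The first statement puts every $Z_i$ in $\mathcal A_{\hat t}$. The second then gives $P_0(\mathcal A_{\hat t}^c)\le k/n$, and the third gives (2). ∎

We now turn to power. Call a sequence of pairs $(P_0,P_1)$ **regular** if $S=\log r^*$ is an additive score and the following conditions hold.

- **(A1)** $b\sqrt L\to0$.
- **(A2)** $\max_{i\le n}\Sigma(Z_i^0)\to\sigma^2\in(0,\infty)$ in probability.
- **(A3)** The law of $S(Z^0)$ is within Kolmogorov distance $o(L^{-1/2})$ of a law with density $f_n$. The $f_n$ converge uniformly to a bounded, continuous, positive probability density $f$.

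Define $c^*$ by $\int_{c^*}^\infty f=\alpha$, and put $F=e^{c^*}f(c^*)$. These conditions do not require independent features. When each term has size $d^{-1/2}$, (A1) says exactly that $d\gg\log n$.

**Theorem 4.** *Let $(P_0,P_1)$ be regular. Run Algorithm 1 with profile $V$ and a score satisfying $\sum_{j=0}^d\|\hat s_j-s_j\|_\infty=o_{\mathbb P}(L^{-1/2})$. For every $\varepsilon>0$, with probability at least $1-\delta-o(1)$,*
$$\mathcal E(\hat\phi)\le\big(\gamma(V)+\varepsilon\big)\frac{F\sigma^2}{\log n}.$$

The proof is in Appendix A.2. The next result shows that the constants $\pi^2/3$ and $\pi^2/2$ are both optimal.

A *naive Bayes sequence* consists of product probability measures $\mu=\bigotimes_j\mu_j$ and $\mu^1=e^S\mu$, where $S$ is an additive score satisfying (A1) and
$$\mu_j(v_js_j)=0,\qquad\textstyle\sum_j\mathrm{Var}_{\mu_j}(s_j)\to\tau^2\in(0,\infty),\qquad\mu\Sigma\to\sigma^2\in(0,\infty).$$
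The first condition is only a normalisation, since constants can be moved into $s_0$.

**Theorem 5.** *For every naive Bayes sequence there is a regular sequence $(P_0,P_1)$ with the same $s_1,\dots,s_d$, the same $\sigma^2$, with $f$ the $\mathcal N(-\tau^2/2,\tau^2)$ density, and with*
$$\|P_0-\mu\|_{\rm TV}+\|P_1-\mu^1\|_{\rm TV}\to0,$$
*such that the following holds. For every valid procedure, every $n_1$ and every $\varepsilon>0$, with probability at least $1-\delta-o(1)$:*

*(a) $\mathcal E(\hat\phi)\ge(\pi^2/3-\varepsilon)F\sigma^2/\log n$.*

*(b) If the procedure returns non-decreasing functions of $r^*$, then $\mathcal E(\hat\phi)\ge(\pi^2/2-\varepsilon)F\sigma^2/\log n$.*

*(c) If the procedure thresholds a score that is uniformly within $o(L^{-1/2})$ of $\log r^*$, then $\mathcal E(\hat\phi)\ge c_0/\sqrt{\log n}$ for a constant $c_0>0$.*

*At $(\mu,\mu^1)$ itself, the same bounds hold with $\sigma^2$ replaced by $q_{\min}\sigma^2$.*

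The proof is in Appendix A.3.

**Remark 1.** The procedure in Theorem 5 may be tailored to the pair, so it may know $r^*$ and $P_1$ exactly. The loss comes entirely from certifying the Type I error. By the last assertion, a loss of order $1/\log n$ remains even when the naive Bayes assumption happens to be true.

**Remark 2.** Suppose every feature is observed with probability $q$. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. The local minimax excess Type II error is then asymptotic to
$$\frac{\pi^2}{3}\cdot\frac{1-q}{q}\cdot\frac{\tau\,e^{-(z_\alpha-\tau)^2/2}}{\sqrt{2\pi}\,\log n}.$$

### 3.2 Estimating the Score

The score required by Theorem 4 can be learned with partial missingness in both classes. The method is a direct MNAR adaptation of Goel et al. (2019) and Ray Choudhury et al. (2026), which we include for completeness.

**Proposition 6.** *Let $r^*=\exp(\theta^\top T)$, where $T=(1,T_1(z_1),\dots,T_d(z_d))$ and $|T_j|\le1$. Suppose $n_1\ge n$. Suppose also that, for known constants $B$ and $K$, we have $\|\theta\|_2\le B$, $P_0v_j\ge1/K$ for all $j$, and*
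$$P_0e^{2\vartheta^\top T}\le K,\qquad P_0\big(TT^\top e^{\vartheta^\top T}\big)\succeq I/K\qquad\text{whenever }\|\vartheta\|_2\le B .$$
*Normalise $S=\log r^*$ by $P_0(v_js_j)=0$. Then a polynomial-time estimator satisfies $\sum_{j=0}^d\|\hat s_j-s_j\|_\infty=O_{\mathbb P}(d/\sqrt n)$.*

The proof is in Appendix A.4. For $d=o(\sqrt{n/\log n})$, not knowing the ratio therefore costs nothing to first order.

### 3.3 General Extension

We now drop additivity and ask which classifiers can be calibrated at all. Let $\mu$ be a product measure and let $\phi^*$ be $\{0,1\}$-valued. Draw $Z\sim\mu$, and obtain $Z'$ by resampling each coordinate independently with probability $\eta$. The *noise sensitivity* of $\phi^*$ is $\mathrm{NS}(\eta)=\mathbb P(\phi^*(Z)\ne\phi^*(Z'))$.

**Theorem 7.** *Suppose $\varphi_j^0\ge\varphi_{\min}>0$, $\mu/K\le P_0\le K\mu$ and $P_0\phi^*=\alpha$. There is a constant $C$, depending only on $\alpha,\delta,K,q_{\min},\varphi_{\min}$, such that the following hold for $n\ge C$.*

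*(a) Some valid procedure, constructed from $\mu$ and $\phi^*$, satisfies with probability at least $1-\delta$*
$$P_0|\hat\phi-\phi^*|\le C\sqrt{\mathrm{NS}(1/L)}+Cn^{-1/20}.$$

*(b) Every valid procedure satisfies with probability at least $1-\delta-n^{-1/2}$*
$$P_0|\hat\phi-\phi^*|\ge\mathrm{NS}(L^{-3})/(8K)-C/L .$$

**Corollary 8.** *Consider a family of problems as in Theorem 7, of arbitrary dimensions but with common constants, in which $\phi^*=\mathbb 1\{r^*>\kappa\}$ is the oracle classifier. Suppose $r^*\le K$, and $P_0(|r^*-\kappa|\le u)\to0$ uniformly as $u\to0$. The following are equivalent.*

1. *For every $\varepsilon>0$ there is an $n$ for which each problem in the family admits a valid procedure with $\mathbb P(\mathcal E(\hat\phi)\le\varepsilon)\ge1-\delta$.*
2. *$\mathrm{NS}(\eta)\to0$ uniformly over the family as $\eta\to0$.*

Both proofs are in Appendix A.5. No such restriction arises when observations are either complete or entirely lost. In that case inverse probability weighting estimates the Type I error of any fixed classifier at rate $n^{-1/2}$.

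## 4 DISCUSSION & CONCLUSIONS

Partial missingness separates the two steps of NP classification. A log-linear density ratio can still be estimated at a polynomial rate, but certifying the Type I error costs order $1/\log n$ in power. The best classifier also changes form. Level sets of the ratio are too expensive to certify, and a band-limited, non-monotone function of the log ratio attains the optimum.

Our results have limits. The missingness functions are assumed known. The constant $\pi^2/3$ is asymptotic, and it is optimal in the local minimax sense near naive Bayes models. At an exactly naive Bayes pair we determine it only up to the factor $q_{\min}$, and at a strongly dependent pair imputation may do better. Theorem 7 concerns the calibration of a given classifier rather than learning it, and its two bounds use noise levels that differ by a power of $\log n$.

## References

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.

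Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Ark. Mat.* 4.

Bourgain, J. (1980). Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Diakonikolas, I., Kane, D., Pittas, T. and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Givens, J., Liu, S. and Reeve, H. (2023). Density ratio estimation and Neyman Pearson classification with missing data. arXiv:2302.10655.

Goel, S., Kane, D. and Klivans, A. (2019). Learning Ising models with independent failures. arXiv:1902.04728.

Gollakota, A., Klivans, A. and Kothari, P. (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*.

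Kou, Y., Wang, Y. and Meka, R. (2027). Learning with erasures. arXiv:2612.39885.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Tong, X. (2013). A plug-in approach to Neyman-Pearson classification. *JMLR* 14.

Tong, X., Feng, Y. and Li, J. J. (2018). Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Science Advances* 4.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.

Zaffran, M., Dieuleveut, A., Josse, J. and Romano, Y. (2023). Conformal prediction with missing values. arXiv:2306.02732.

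## A ADDITIONAL PROOFS

### A.1 Proof of Lemma 2

Consider the odd entire function
$$H(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\Big\{\sum_{m\in\mathbb Z}\frac{\operatorname{sgn}m}{(x-m)^2}+\frac2x\Big\}.$$
Vaaler (1985, Theorem 6) shows that $\int\frac12H'(x)e^{-2\pi iux}dx=w_*(|u|)\mathbb 1_{|u|<1}$. By Fourier inversion, $2V_*(2\pi x)-1=H(x)$. For $x>0$, the identity $\sum_m(x-m)^{-2}=\pi^2/\sin^2\pi x$ gives
$$1-H(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\int_0^\infty e^{-xy}\{y\coth(y/2)-2\}\,dy .$$
The term in braces is positive and at most $\min(y,y^2/6)$. Hence $0\le1-H\le1$ on $(0,\infty)$, and both $1-H$ and $H'$ are $O(x^{-3})$. Also, $H=1$ at the positive integers and $H<1$ between them, so $V_*$ is not monotone.

For the second profile, direct integration gives $V_\uparrow'(x)=4\pi\cos^2(x/2)/(\pi^2-x^2)^2$. This is an even probability density with tails $O(x^{-4})$, which proves the range, monotonicity and decay claims.

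For either profile and $0<u<1$, integration by parts gives
$$1-w(u)=\int(1-\cos ux)V'(x)\,dx=u\int\sin(ux)\,(\mathbb 1_{x>0}-V(x))\,dx .$$
By dominated convergence, $\gamma(V)=\lim_{u\to0}(1-w(u))/u^2$. This limit is $\pi^2/3$ for $w_*$ and $\pi^2/2$ for $w_\uparrow$.

Unbiasedness of $U_{t,c}$ follows from Lemma 1. That lemma also gives $\mathrm{Var}(e_u\mid Z)\le e^{u^2\Sigma}-1\le u^2\Sigma e^{u^2\Sigma}$. With $a=t\sqrt{\Sigma(Z)}$, Minkowski's inequality yields
$$\mathrm{Var}(U_{t,c}\mid Z)^{1/2}\le\frac1\pi\int_0^ae^{y^2/2}dy\le\frac{\min(a,2/a)}\pi\,e^{a^2/2}\le e^{a^2/2}.$$
Since $\phi_{t,c}^2\le1$, the second moment bound follows. ∎

### A.2 Proof of Theorem 4

We first record a consequence of (A3). If $t\asymp\sqrt L$ and $c\to c^*$, then
$$t\,P_0h\big(t(S-c)\big)-f(c^*)\int h\to0,\tag{4}$$
uniformly over functions $h$ with uniformly bounded variation and a common integrable envelope. Indeed, replacing the law of $S$ by $f_n$ changes the first term by $t\cdot o(L^{-1/2})=o(1)$. That term then becomes $\int h(x)f_n(c+x/t)\,dx$, and dominated convergence applies.

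Choose $\epsilon_n=o(L^{-1/2})$ such that $\sum_j\|\hat s_j-s_j\|_\infty\le\epsilon_n$ with probability tending to one, and condition on such a training sample. The quantities attached to the estimated score satisfy
$$|\hat S-S|\le\epsilon_n,\qquad\hat b\le b+\epsilon_n,\qquad\big|\hat\Sigma^{1/2}-\Sigma^{1/2}\big|\le\epsilon_n/\sqrt{q_{\min}} .$$
By (A1), (A2) and (3) with $x=2L$, we have $\hat\sigma\to\sigma$ in probability. We may therefore work on an event of probability at least $1-\delta-o(1)$ on which (2) holds and $\hat t=(1+o(1))\sqrt L/\sigma$.

By (A3) and Lemma 2, $P_0V(\hat t(\hat S-c))\to\int_c^\infty f$ uniformly in $c$. Since $f>0$ and $\Delta=O(L^{-3/2})$, (2) shows that $\hat c$ exists and $\hat c\to c^*$. Minimality of $\hat c$ gives $\hat\alpha_{\hat c-1/n}>\alpha-\Delta$. As $V$ is Lipschitz,
$$\alpha-P_0\hat\phi\le2\Delta+O(\hat t/n)=o(1/L).$$

Apply (1) with $\kappa=e^{\hat c}$, and write $x=\hat t(S-\hat c)$. Since $\hat t\epsilon_n\to0$, Lemma 2 gives
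$$|\mathbb 1_{x>0}-\hat\phi|\le|\mathbb 1_{x>0}-V(x)|+o(1)(1+|x|)^{-3}.$$
Fix $\rho>0$. The region $|S-\hat c|>\rho$ contributes $O(\hat t^{-3})$ to the integral in (1), because $P_0|r^*-\kappa|\le1+\kappa$. On its complement, $|r^*-\kappa|\le e^{\hat c+\rho}|x|/\hat t$.

The function $|x||\mathbb 1_{x>0}-V(x)|$ is integrable and of bounded variation by Lemma 2. So (4) gives
$$\mathcal E(\hat\phi)\le\{e^\rho F\gamma(V)+o(1)\}/\hat t^{\,2}.$$
Taking $\rho$ small completes the proof. ∎

### A.3 Proof of Theorem 5

We first add a weak latent factor to $\mu$. We then show that this factor hides every frequency that Lemma 1 cannot estimate. Finally, we perturb $P_0$ at those frequencies.

#### A.3.1 The latent factor

Let $\xi_j=v_js_j$. Then $\mu_j\xi_j=0$, $|\xi_j|\le b/q_{\min}$ and $\sum_j\mu_j\xi_j^2=O(1)$. For $\lambda\in\mathbb C$, define
$$\mu_{j,\lambda}=(1+\lambda\xi_j)\mu_j,\qquad\mu_\lambda=\textstyle\bigotimes_j\mu_{j,\lambda}.$$
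Let $M\to\infty$ so slowly that $Mb\sqrt L\to0$ and $M=o(\log L)$. Put $A=M\sqrt L$ and $\eta=L^{-1/4}$. For real $|\lambda|\le A$ we have $1+\lambda\xi_j=1+o(1)$ uniformly, so $\mu_\lambda$ is a probability measure for large $n$.

The entire function $g(\zeta)=(\zeta-\sin\zeta)/\zeta^3$ satisfies $g(x)\asymp(1+x^2)^{-1}$ on $\mathbb R$, and $|g(x+iy)|\le Ce^{|y|}g(x)$. Define
$$G(\zeta)=C_n\,g(\zeta/\eta)\,e^{-\zeta^2/(2M)},\qquad P_0=\int_{-A}^A\mu_\lambda\,G(\lambda)\,d\lambda,\qquad P_1=\frac{e^SP_0}{P_0e^S},$$
where $C_n=O(1/\eta)$ makes $\int_{-A}^AG=1$.

We need two properties of $G$. For real $\lambda$ and $y=O(\sqrt L)$,
$$|G(\lambda+iy)|\le Ce^{|y|/\eta+y^2/(2M)}G(\lambda)=n^{o(1)}G(\lambda).\tag{5}$$
For each fixed $a\ge0$, splitting the integral at $|\lambda|=1$ gives
$$\int_{-A}^A|\lambda|e^{a|\lambda|}G(\lambda)\,d\lambda=O\big(\eta\log(1/\eta)\big)+\eta e^{O(M)}\to0 .\tag{6}$$

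**Lemma 9.** *The pairs $(P_0,P_1)$ and $(\mu,\mu^1)$ are regular, with the $\sigma^2$ and $f$ of Theorem 5. Also $\|P_0-\mu\|_{\rm TV}+\|P_1-\mu^1\|_{\rm TV}\to0$.*

*Proof.* Since $b\to0$, we have $\log\mu e^{aS}=a\,\mu S+a^2\tau^2/2+o(1)$ for $a=1,2$. As $\mu e^S=1$, it follows that $\mu S\to-\tau^2/2$ and $\mu e^{2S}=O(1)$.

Next, $\mu_\lambda e^S=\prod_j(1+\lambda\mu_j^1\xi_j)$, and
$$\textstyle\sum_j|\mu^1_j\xi_j|\le e^{2b}\sum_j(\mu_j\xi_j^2)^{1/2}\,\mathrm{Var}_{\mu_j}(s_j)^{1/2}=O(1).$$
So $|\mu_\lambda e^S-1|\le e^{C|\lambda|}-1$, and (6) gives $P_0e^S\to1$. Thus $\log(dP_1/dP_0)$ differs from $S$ by a constant that tends to zero.

We have $\chi^2(\mu_\lambda\|\mu)\le e^{C\lambda^2}-1$, so $\|\mu_\lambda-\mu\|_{\rm TV}\le C'|\lambda|$. By (6), $\|P_0-\mu\|_{\rm TV}\to0$. For fixed $a$, the measures $P_1$ and $\mu^1$ therefore differ by $o(1)$ in total variation on $\{S\le a\}$. Both have mass one and $\mu^1(S>a)\le Ce^{-a}$, so $\|P_1-\mu^1\|_{\rm TV}\to0$.

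Under $\mu_\lambda$, uniformly in real $|\lambda|\le A$, the score has mean $\mu S+\lambda\,\mu\Sigma$ and variance $\tau^2+o(1)$. By the Berry–Esseen theorem, its law is within Kolmogorov distance $O(b)$ of the corresponding normal law. Mixing over $\lambda$ and using (6) gives (A3).

Finally, $\mu_\lambda\Sigma=\sigma^2+o(1)$ uniformly, and (3) with $x=2L$ gives (A2). Taking $\lambda=0$ covers $(\mu,\mu^1)$. ∎

#### A.3.2 High frequencies are hidden

Let $m_u(X)=\mathbb E[e^{iuS(Z)}\mid X]$, computed in class 0.

**Lemma 10.** *Fix $C_1>0$. Uniformly in $|u|\le C_1\sqrt L$,*
$$\mathbb E|m_u|^2\le n^{o(1)}e^{-u^2\sigma^2}\ \text{ if }Z\sim P_0,\qquad\quad\mathbb E|m_u|^2\le n^{o(1)}e^{-u^2q_{\min}\sigma^2}\ \text{ if }Z\sim\mu .$$

*Proof.* If $Z_j\sim\nu$ and $\ell$ is a bounded complex function, then
$$\mathbb E\big|\mathbb E[\ell(Z_j)\mid X_j]\big|^2=\nu|\ell|^2-\min_{a\in\mathbb C}\nu\big(\varphi_j^0|\ell-a|^2\big).\tag{7}$$

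First let $Z\sim\mu$, so that the pairs $(Z_j,X_j)$ are independent. Take $\ell=e^{ius_j}$. Since $ub\to0$, we have $|\ell(z)-\ell(z')|=(1+o(1))|u||s_j(z)-s_j(z')|$. A weighted variance is a weighted integral of squared pairwise differences. The minimum in (7) is therefore
$$(1+o(1))u^2\min_a\mu_j\big(\varphi^0_j(s_j-a)^2\big)\ge(1+o(1))u^2q_{\min}\,\mu_j(v_js_j^2).$$
Multiplying over $j$ proves the second bound.

Now let $Z\sim P_0$, and take a version of $m_u$ with $|m_u|\le1$. Put
$$h(z)=e^{iuS(z)}\,\mathbb E\big[\overline{m_u(X)}\mid Z=z\big],\qquad\Phi(\zeta)=G(\zeta)\,\mu_\zeta h .$$
Then $\Phi$ is entire and $\mathbb E|m_u|^2=P_0h=\int_{-A}^A\Phi$. By Cauchy's theorem,
$$\mathbb E|m_u|^2=\int_{-A}^A\Phi(\lambda+iu)\,d\lambda+i\int_0^u\{\Phi(-A+iy)-\Phi(A+iy)\}\,dy .\tag{8}$$

On the vertical sides, Cauchy–Schwarz under $\mu_{j,\pm A}$ gives
$$\|\mu_{\pm A+iy}\|_{\rm TV}\le\textstyle\prod_j(1+2y^2\mu_j\xi_j^2)^{1/2}=n^{O(1)}.$$
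Also $|G(\pm A+iy)|\le n^{-M/2+o(1)}$ by (5). The last integral in (8) is therefore at most $n^{-M/2+O(1)}$ in modulus.

On the horizontal side, write $\mathbb E_\lambda$ for expectation when $Z\sim\mu_\lambda$. Then
$$\mu_{\lambda+iu}h=e^{ius_0}\,\mathbb E_\lambda\Big[\overline{m_u(X)}\prod_j\ell_j(Z_j)\Big],\qquad\ell_j=e^{ius_j}\Big(1+\frac{iu\xi_j}{1+\lambda\xi_j}\Big).$$
We evaluate (7) with $\ell=\ell_j$ and $\nu=\mu_{j,\lambda}$. All $o(1)$ terms below are uniform in $j$, $\lambda$ and $u$. The first term of (7) is
$$\mu_{j,\lambda}|\ell_j|^2=1+(1+o(1))u^2\mu_j(v_j^2s_j^2).$$

For the second term, $1+v_j=1/q_j$ gives $\ell_j=1+ius_j/q_j+o(|us_j|)$. Since $\mu_j(\varphi_j^0s_j/q_j)=\mu_j(v_js_j)=0$,
$$\min_a\mu_j\big(\varphi_j^0|s_j/q_j-a|^2\big)=\mu_j\big(\varphi_j^0s_j^2/q_j^2\big)=\mu_j\big((v_j+v_j^2)s_j^2\big).$$
The square root of the minimum in (7) is a seminorm of $\ell$. In this seminorm, the remainder $o(|us_j|)$ is negligible compared with $us_j/q_j$. Replacing $\mu_j$ by $\mu_{j,\lambda}$ changes the seminorm by a factor $1+o(1)$. The second term of (7) is thus $(1+o(1))u^2\mu_j((v_j+v_j^2)s_j^2)$.

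The terms in $v_j^2$ cancel to first order. As $v_j$ is bounded, we obtain
$$\mathbb E_\lambda\big|\mathbb E_\lambda[\ell_j\mid X_j]\big|^2=1-(1+o(1))u^2\mu_j(v_js_j^2).$$
Conditioning on $X$, and using independence and Cauchy–Schwarz,
$$|\mu_{\lambda+iu}h|\le n^{o(1)}e^{-u^2\sigma^2/2}\big(\mathbb E_\lambda|m_u|^2\big)^{1/2}.$$

Insert this and (5) into (8), and apply Jensen's inequality:
$$\mathbb E|m_u|^2\le n^{o(1)}e^{-u^2\sigma^2/2}\big(\mathbb E|m_u|^2\big)^{1/2}+n^{-M/2+O(1)}.$$
Since $M\to\infty$ and $u^2=O(L)$, the first bound follows. ∎

#### A.3.3 Least favourable perturbations

Let $\mathcal H$ be the set of real Schwartz functions whose Fourier transform, in angular frequency, has compact support in $\{|u|\ge1\}$.

**Lemma 11.** *Let $\varepsilon>0$.*

*(a) Some $\psi\in\mathcal H$ satisfies $x_+-(x-\psi(x))_+=\psi(x)\mathbb 1_{x>0}$ for all $x$, and $\int_0^\infty\psi\ge\pi^2/3-\varepsilon$.*

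*(b) Some $\psi\in\mathcal H$ satisfies $a^2/2+\int_a^\infty\psi\ge\pi^2/2-\varepsilon$ for all $a\in\mathbb R$.*

*Proof.* Let $\chi$ be the squared Fourier transform of a smooth even probability density supported in $[-1/2,1/2]$. Then $0\le\chi\le1=\chi(0)$, and $\chi_\rho(x)=\chi(\rho x)$ has spectrum in $[-\rho,\rho]$. Let
$$K_m(x)=1+2\sum_{l=1}^m(1-l/m)\cos lx\ \ge0$$
be the Fejér kernel.

(a) Take $\psi(x)=x\chi_\rho(x)\{1-K_m((1+\rho)x)\}$, which lies in $\mathcal H$. Then $x-\psi(x)$ is a non-negative multiple of $x$, which proves the identity.

The third derivative of $x\chi_\rho(x)$ has $L^1$ norm $O(\rho)$. For $a\ge1$, three integrations by parts give $\int_0^\infty x\chi_\rho(x)\cos(ax)\,dx=-a^{-2}+O(\rho)$. Hence
$$\lim_{\rho\to0}\int_0^\infty\psi=2\sum_{l=1}^m\frac{1-l/m}{l^2},$$
and this tends to $\pi^2/3$ as $m\to\infty$.

(b) Fix $0<p<\pi$ and put $K(a)=K_m((1+\rho)a+\pi)$. Take $\psi=-\Psi'\in\mathcal H$, where $\Psi(a)=\frac12(p^2-a^2)\chi_\rho(a)(1-K(a))$. Then
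$$\frac{a^2}2+\int_a^\infty\psi=\frac{p^2}2+\frac{a^2-p^2}2\,\big(1-\chi_\rho+\chi_\rho K\big)(a).$$
The last term is non-negative for $|a|\ge p$. For $|a|\le p$ it is uniformly small when $m$ is large and $\rho$ is small, because $K_m\to0$ uniformly away from $2\pi\mathbb Z$. Take $p$ close to $\pi$. ∎

#### A.3.4 Completing the proof

Shift $s_0$ so that $S=\log r^*$. This does not affect Lemma 10. Let $\kappa=e^{c_n}$ be the oracle threshold, so that $c_n\to c^*$. Put
$$t=(1+\varepsilon)\sqrt L/\sigma,\qquad x=t(S-c_n).$$
Fix $\psi\in\mathcal H$. Fourier inversion, Minkowski's inequality and Lemma 10 give
$$\mathbb E\big|\mathbb E[\psi(x)\mid X]\big|^2\le n^{-(1+\varepsilon)^2+o(1)}=o(1/n).$$
In particular, $P_0\psi(x)=o(n^{-1/2})$.

For $0<\beta\le1$ with $2\beta\|\psi\|_\infty\le1$, define the probability measure
$$Q=\big\{1+\beta\big(\psi(x)-P_0\psi(x)\big)\big\}P_0 .$$
The laws of $X$ under $Q$ and $P_0$ have likelihood ratio $1+\beta(\mathbb E[\psi(x)\mid X]-P_0\psi(x))$, so their $\chi^2$ divergence is $o(1/n)$. The laws of the whole data set under $(Q,P_1)$ and $(P_0,P_1)$ therefore differ by $o(1)$ in total variation.

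The procedure is valid at $(Q,P_1)$. Hence, under $(P_0,P_1)$, we have $Q\hat\phi\le\alpha$ with probability at least $1-\delta-o(1)$. It remains to bound $\mathcal E(\phi)$ from below for deterministic classifiers with $Q\phi\le\alpha$.

For parts (a) and (b), take $\beta=1/t$ and write $y=t(e^{x/t}-1)$. Then $r^*-\kappa=\kappa y/t$, and the equality case of (1) gives
$$\mathcal E(\phi)\ge\frac\kappa t\,P_0\big[y(\mathbb 1_{x>0}-\phi)+\psi(x)\phi\big]-o(n^{-1/2}).\tag{9}$$

*(a)* Take $\psi$ from Lemma 11(a). Since $0\le\phi\le1$, the integrand in (9) is at least $y_+-(y-\psi(x))_+$. Outside a fixed bounded interval of $x$, this equals $\psi(x)\mathbb 1_{x>0}$. Inside that interval $y=x+O(1/t)$, so it differs from $\psi(x)\mathbb 1_{x>0}$ by $O(1/t)$. By (4),
$$\mathcal E(\phi)\ge\{F(\pi^2/3-\varepsilon)-o(1)\}/t^2 .$$
Since $\varepsilon$ is arbitrary, (a) follows.

*(b)* Take $\psi$ from Lemma 11(b), and let $\phi=h(x)$ with $h:\mathbb R\to[0,1]$ non-decreasing. Put $B^2=\pi^2+2\|\psi\|_1$. The first term of the integrand in (9) is non-negative, so we may restrict it to $|x|\le B$. By (4), uniformly in $h$,
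$$t^2\mathcal E(\phi)\ge F\Big\{\int_{-B}^Bx(\mathbb 1_{x>0}-h(x))\,dx+\int\psi h\Big\}-o(1).$$
The expression in braces is affine in $h$, and $h$ is almost everywhere a mixture of the functions $\mathbb 1_{x>a}$ with $a\in[-\infty,\infty]$. At $\mathbb 1_{x>a}$ the expression equals $\min(a^2,B^2)/2+\int_a^\infty\psi$, which is at least $\pi^2/2-\varepsilon$. This proves (b).

*(c)* Take $\psi\in\mathcal H$ with $\int_0^\infty\psi>0$, and keep $\beta$ fixed. Choose $a>0$ with $\beta\int_a^\infty\psi>a$. Since $P_0(x\ge0)\ge\alpha$, (4) gives, for large $n$,
$$Q(x>a)\ge\alpha+\frac{f(c^*)}t\Big\{\beta\int_a^\infty\psi-a-o(1)\Big\}>\alpha .$$
A classifier as in (c) satisfies $\mathbb 1\{x>a'+o(1)\}\le\phi\le\mathbb 1\{x\ge a'-o(1)\}$ for some $a'$. So $Q\phi\le\alpha$ forces $\phi\le\mathbb 1\{x>a/2\}$. By (1) and (4),
$$\mathcal E(\phi)\ge\kappa P_0(0<x\le a/2)=(Fa/2+o(1))/t .$$

At $(\mu,\mu^1)$, the same arguments apply with the second bound of Lemma 10 and $t=(1+\varepsilon)\sqrt{L/(q_{\min}\sigma^2)}$. ∎

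### A.4 Proof of Proposition 6

The function $\vartheta\mapsto P_0e^{\vartheta^\top T}-P_1(\vartheta^\top T)$ is minimised at $\theta$, and it is $1/K$-strongly convex on the ball of radius $B$. Estimate $P_1T$ by coordinatewise inverse probability weighting. Estimate the gradient of the first term by the gradient of
$$e^{\vartheta_0}\prod_{j\ge1}\{1+R_j(e^{\vartheta_jT_j}-1)/q_j\}.$$
Both estimates are unbiased.

Given $Z$, the $j$th factor has second moment at most $e^{2\vartheta_jT_j}\exp(e^{2B}\vartheta_j^2/q_{\min})$. Its derivative has second moment at most $e^{2\vartheta_jT_j}/q_{\min}$. The stochastic gradient therefore has mean squared norm at most $Cd$.

For a $1/K$-strongly convex objective with this gradient bound, projected stochastic gradient descent with step sizes $K/i$ satisfies $\mathbb E\|\hat\theta-\theta\|_2^2\le4K^2Cd/n$ (Rakhlin et al., 2012, Lemma 1). Hence $\|\hat\theta-\theta\|_1=O_{\mathbb P}(d/\sqrt n)$.

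Finally, $s_j=\theta_j(T_j-a_j)$ and $s_0=\theta_0+\sum_j\theta_ja_j$, where $a_j=P_0(v_jT_j)/P_0v_j$. Estimate $a_j$ by the ratio of the two inverse probability weighted means, clipped to $[-1,1]$, with $0/0=0$. Since $P_0v_j\ge1/K$, its mean absolute error is $O(n^{-1/2})$. Substituting these estimates proves the claim. ∎

### A.5 Proofs of Theorem 7 and Corollary 8

Write $h=\sum_{J\subseteq[d]}h_J$ for the orthogonal Hoeffding decomposition under $\mu$, and put $h^{\le k}=\sum_{|J|\le k}h_J$. We use three standard facts.

- $\mathrm{NS}(\eta)=2\sum_J\{1-(1-\eta)^{|J|}\}\,\mu(\phi^*_J)^2$. So $\mathrm{NS}$ is non-decreasing and concave, and $\mu(\phi^*-\phi^{*\le k})^2\le\mathrm{NS}(1/k)$.
- On any product space, $\|h^{\le k}\|_4\le9^k\|h\|_4$ (Bourgain, 1980; O'Donnell, 2014, Theorem 10.39).
- A polynomial $U$ of degree at most $k$ in IID Bernoulli$(q)$ variables, with $q\le1/2$, satisfies $\mathbb EU^4\le(9/q)^k(\mathbb EU^2)^2$ (O'Donnell, 2014, Theorem 10.21).

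*Proof of Theorem 7(a).* Let $q=\min(q_{\min},1/2)$, and keep each observed entry independently with probability $q/q_j(Z_j)$. The new indicators $R_j$ are IID Bernoulli$(q)$ and independent of $Z$. Set
$$D=n^{1/20},\qquad k=\Big\lfloor\frac{L}{40\log(81/q)}\Big\rfloor,\qquad\epsilon=D^{-2},\qquad\Lambda=144D^9,$$
so that $(81/q)^{2k}\le D$. Take $n$ large enough that $k\ge1$ and $\epsilon\le1/4$.

Let $g=(\phi^{*\le k})^2\ge0$ and $\phi_0=\min(g,1)$. By Cauchy–Schwarz and concavity of $\mathrm{NS}$,
$$P_0|\phi_0-\phi^*|\le P_0|g-\phi^*|\le2K\sqrt{\mathrm{NS}(1/k)}\le C\sqrt{\mathrm{NS}(1/L)}.\tag{10}$$
The statistic $U=\sum_{|J|\le2k}g_J(Z)\prod_{j\in J}(R_j/q)$ is observable. For every $z$,
$$\mathbb E[U\mid z]=g(z),\qquad\mathbb E[U^4\mid z]\le D\,\mathbb E[U^2\mid z]^2 .$$
When $Z\sim\mu$, orthogonality gives $\mathbb EU^2\le q^{-2k}\mu g^2\le D$.

Put $Y=U+\epsilon U^2\ge-1/(4\epsilon)$ and $W=\min(Y,\Lambda)$, so that $|W|\le\Lambda$. We claim that
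$$\mathbb E[W\mid z]\ge\phi_0(z)-\epsilon\quad\text{for every }z.\tag{11}$$
Write $m^2=\mathbb E[U^2\mid z]$ and consider two cases.

- Suppose $m^2\le8D/\epsilon^2$. Then $\mathbb E[(Y-\Lambda)_+\mid z]\le(2m^2+2\epsilon^2Dm^4)/\Lambda\le\epsilon$. Hence $\mathbb E[W\mid z]\ge g(z)-\epsilon$.
- Suppose $m^2>8D/\epsilon^2$. By the Paley–Zygmund inequality, $U^2\ge m^2/2$ with conditional probability at least $1/(4D)$. On this event $|U|\ge2/\epsilon$, so $Y\ge\epsilon U^2/2$ and $W\ge2D/\epsilon$. Hence $\mathbb E[W\mid z]\ge1/(2\epsilon)-1/(4\epsilon)\ge1$.

This proves (11). Let $\bar W$ be the mean of $W$ over the calibration sample, let $\Delta'=\Lambda\sqrt{2\log(1/\delta)/n}$, and return
$$\hat\phi=\frac{\alpha\,\phi_0}{\max(\alpha,\ \bar W+\epsilon+\Delta')}.$$
By (11) and Hoeffding's inequality, this procedure is valid.

At the given $P_0$ we have $\mathbb EW\le P_0g+\epsilon KD$. With probability at least $1-\delta$, the denominator is therefore at most $\alpha+P_0|g-\phi^*|+Cn^{-1/20}$. Together with (10), this proves (a). ∎

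*Proof of Theorem 7(b).* Let $k=\lceil2L/\varphi_{\min}\rceil$. Let $E$ be the $L^1(\mu)$ distance from $\phi^*$ to the span of the bounded functions of at most $k$ coordinates. By the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$, $h^{\le k}=0$ and $\mu(h\phi^*)=E$. Then $Q=P_0+h\mu/K$ is a probability measure with $Q\le2P_0$ and $Q\phi^*=\alpha+E/K$.

Class 0 data can be simulated from data in which each entry is erased with probability exactly $\varphi_{\min}$. For such data, the $\chi^2$ divergence between single observations under $Q$ and $P_0$ is at most
$$K^{-1}\textstyle\sum_J(1-\varphi_{\min})^{|J|}\mu h_J^2\le n^{-2}.$$
Validity at $(Q,P_1)$ now gives $Q\hat\phi\le\alpha$ with probability at least $1-\delta-n^{-1/2}$ under $(P_0,P_1)$. On this event, $P_0|\hat\phi-\phi^*|\ge E/(2K)$.

It remains to bound $E$ from below. Let $p$ lie in the span above, with $e=\mu|p-\phi^*|\le1$. As a function of the resampling probability, $\Pi(\eta)=\mathbb E[\phi^*(Z)p(Z')]$ is a polynomial of degree at most $k$. On $[0,1]$ it is within $e$ of $\mu\phi^*-\mathrm{NS}(\eta)/2$, so $|\Pi|\le2$ there.

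Markov's inequality for polynomials gives $|\Pi'|\le4k^2$ on $[0,1]$. Hence $\mathrm{NS}(\eta)\le4e+8k^2\eta$. Let $e\downarrow E$ and take $\eta=L^{-3}$. ∎

*Proof of Corollary 8.* We always have $\mathcal E(\phi)\le KP_0|\phi-\phi^*|$. So statement 2 implies statement 1 by Theorem 7(a).

Conversely, when $P_0\phi\le\alpha$, the equality case of (1) gives
$$P_0|\phi-\phi^*|\le\mathcal E(\phi)/u+P_0(|r^*-\kappa|\le u).$$
Assume statement 1. We may take $n$ as large as we like, since observations can be discarded. Because $3\delta+n^{-1/2}<1$, the events $\{P_0\hat\phi\le\alpha\}$ and $\{\mathcal E(\hat\phi)\le\varepsilon\}$ and the event in Theorem 7(b) have a common point. Thus, throughout the family,
$$\mathrm{NS}(L^{-3})\le8K\big\{\varepsilon/u+P_0(|r^*-\kappa|\le u)+C/L\big\}.$$
Choose $u$ small, then $\varepsilon$ small, then $n$ large. Since $\mathrm{NS}$ is non-decreasing, statement 2 follows. ∎
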